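# Beyond Bounded Realizability: Lower Bounds for First-Order LTLf Synthesis with Lookback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winkler recently gave a synthesis procedure for LTLf modulo theories with lookback. It is complete if the agent can win within a uniformly bounded number of steps, and it was left open whether this restriction can be removed.

We show that on a structure where this procedure is incomplete, every sound procedure is. Over any structure with equality, a single property that is realizable but not boundedly realizable makes realizability $\Pi^1_1$-hard. For linear arithmetic we determine the exact complexity for every number of lookback variables of each player. Over the rationals, one such variable already gives $\Pi^1_1$-completeness. Over the reals there are three undecidable levels. Realizability is $\Pi^1_1$-complete if only environment variables have lookback, $\Sigma^1_2$-complete if a single agent variable has lookback, and complete for the inductive sets otherwise. Borel strategies suffice on exactly the first two levels. The general lower bound holds even under bounded lookback, which refutes the decidability theorem stated for that fragment.

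## 1 Introduction

In LTLf modulo theories [6], the atoms of a temporal property are first-order constraints. With *lookback*, an atom may mention the previous value $\bar v$ of a variable $v$. Winkler [15] solves synthesis problems in this logic by computing, for $m=0,1,2,\dots$, a formula that describes where the agent can win within $m$ steps. The procedure recognizes the *boundedly realizable* properties, but it misses others.

**Example 1.** The environment announces a backlog $x$ and has to reduce it by one unit per step until nothing is left. The property $\mathsf F(x\le0)\vee\mathsf{XF}(x\ne\bar x-1)$ says that it either finishes or breaks this rule. The property is realizable over $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, but no bound on the number of steps covers all initial backlogs.

Winkler gives a similar example and asks whether the restriction to bounded realizability can be lifted. Undecidability does not settle this, since a complete procedure need not terminate on unrealizable inputs. The answer might also depend on the theory, or on how much data is passed between instants.

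We make three contributions.

1. Over any structure with equality, one property like that of Ex. 1 makes realizability $\Pi^1_1$-hard (Thm. 1). So if the theory is decidable and admits any sound and complete procedure, Winkler's procedure is one.
2. For linear arithmetic we determine the exact complexity when $a$ environment variables and $b$ agent variables may have lookback (Thm. 2 and the table below). The $\Sigma^1_2$ case is the least expected. One real variable can store an infinite sequence while the environment makes arbitrarily many integer choices, yet the agent never needs more than countably many options.
3. Realizability over linear arithmetic is $\Pi^1_1$-complete already for properties with one lookback variable, owned by the environment, and 2-bounded lookback (Cor. 2). Hence [15, Thm. 6], which asserts decidability under bounded lookback, is false as stated.

| Lookback variables | Over $\mathbb Q$ | Over $\mathbb R$ | Borel strategies suffice over $\mathbb R$ |
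|---|---|---|---|
| $a=b=0$ | decidable [14, 15] | decidable [14, 15] | yes |
| $a\ge1,\ b=0$ | $\Pi^1_1$-complete | $\Pi^1_1$-complete | yes |
| $a=0,\ b=1$ | $\Pi^1_1$-complete | $\Sigma^1_2$-complete | yes |
| $b\ge1,\ a+b\ge2$ | $\Pi^1_1$-complete | complete for the inductive sets | no |

Sec. 2 fixes notation and Sec. 3 develops the reduction used throughout. Sec. 4 treats arbitrary theories and Sec. 5 linear arithmetic. Two technical proofs are in the appendix.

**Related work.** Realizability with comparisons across instants is known to be undecidable [3]. Acceleration techniques solve particular unbounded instances [9, 10]. Bounded lookback is also used in monitoring [7]. Our counterexample needs two players and does not bear on that work.

Our intermediate programs adapt the language IND of Harel and Kozen [8]. Their work and that of Apt and Plotkin [1] give $\Pi^1_1$-completeness when integer counters are available. Thm. 1 has no counters to start from. It obtains them by Moschovakis' stage comparison [11], which has also been used to interpret finite arithmetic in fixpoint logic [4]. The connection between saturation and inductions that close at $\omega$ is classical [2].

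Platzer [13] showed that hybrid games define all inductive relations over the reals. The last row of the table is therefore to be expected with many variables, and our contribution there is the exact threshold. Lem. 6 is a game version of results on coanalytic inductions by Cenzer and Mauldin [5]. We know of no earlier form of Thm. 1 for synthesis, or of the classification in Thm. 2.

## 2 Background

**LTLf modulo theories.** We use the syntax and semantics of [15, Defs. 1 and 2] over a fixed structure $M$. For simplicity, $M$ has one sort, on which equality is available. There are also Boolean variables, which occur as atoms and have no lookback. The variables are split into a set $X$ for the environment and a set $Y$ for the agent.

A property has *type* $(a,b)$ if at most $a$ variables of $X$ and at most $b$ variables of $Y$ occur with lookback. The number of other variables is not limited. In *linear arithmetic*, $M$ is $\mathbb Q$ or $\mathbb R$, and atoms are linear equations and inequalities with rational coefficients.

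**Reactive synthesis.** At each instant the environment chooses values $\beta$ for $X$, and then the agent chooses values $\gamma$ for $Y$. A property $\psi$ is *realizable* if the agent has a strategy under which every play has a nonempty finite prefix satisfying $\psi$. It is *boundedly realizable* if, for some strategy, these prefixes can be chosen of bounded length.

Take a DFA for $\psi$ that reads the set of true atoms at each instant and has a separate initial state for the first instant. A *configuration* consists of a state and values for the variables with lookback. We write $c_0$ for the initial configuration, whose values are irrelevant. The configurations with an accepting state form the set $\mathit{Acc}$, and $\mathit{next}(c,\beta,\gamma)$ denotes the successor of $c$. For ordinals $\alpha$ let

$$W_\alpha=\mathit{Acc}\ \cup\ \Big\{c\ \Big|\ \forall\beta\,\exists\gamma.\ \mathit{next}(c,\beta,\gamma)\in\bigcup_{\xi<\alpha}W_\xi\Big\}.$$

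The finite stages are effectively first-order definable and play the role of the formulas $\mathit{Win}_m$ of [15]. The *rank* $|c|$ is the least $\alpha$ with $c\in W_\alpha$, or $\infty$ if there is none. For $c\notin\mathit{Acc}$ and an ordinal $\xi$, the definition gives

$$|c|>\xi\iff\exists\beta\,\forall\gamma.\ |\mathit{next}(c,\beta,\gamma)|\ge\xi. \tag{1}$$

**Lemma 1.** *A property is realizable iff $|c_0|<\infty$, and boundedly realizable iff $|c_0|<\omega$. The ordinals that occur as ranks form an initial segment.*

*Proof.* The agent can always decrease a nonzero ordinal rank. By (1), the environment can avoid $\mathit{Acc}$ for $m$ rounds from any rank above $m$. Taking $\xi$ above all ordinal ranks shows that it can also preserve rank $\infty$. Finally, if no configuration has rank $\alpha$, then $\bigcup_{\xi<\alpha}W_\xi$ is a fixpoint, so no larger ordinal occurs. ∎

**Bounded lookback.** The AND-OR-graph of $\psi$ is built by progression [15, Def. 6]. Each step branches first on the atoms without a current agent variable and then on the other atoms. Valuations with the same residual property share an edge. As with the decision diagrams used in [15], edge labels mention only atoms on which they depend propositionally.

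The *computation graph* of a path has a vertex for each variable and instant. It joins two vertices if they occur in a common literal of the labels. A property has *$K$-bounded lookback* if, after equality edges are contracted, no computation graph has a simple path with more than $K$ edges [15, Def. 11].

**Complexity classes.** Hardness refers to computable many-one reductions. We use two standard normal forms [12]. Well-foundedness of primitive recursive trees $T\subseteq\mathbb N^*$ is $\Pi^1_1$-complete. Every $\Sigma^1_2$ set has the form

$$\{n\mid\exists f\,\forall g\,\exists m.\ R(n,f|_m,g|_m)\} \tag{2}$$

with $R$ computable and $f,g$ ranging over $\mathbb N^{\mathbb N}$.

Let $\varphi(\vec v,S)$ be a parameter-free formula of second-order arithmetic. Here $\vec v$ lists number and function variables, and the relation symbol $S$ occurs only positively. The sets $\{n\mid(n,0,\dots,0)\in\mathrm{lfp}\,\varphi\}$ are called *inductive*. They include all sets of the analytical hierarchy.

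## 3 Reduction approach

We describe our reductions by two-player programs and translate these into properties.

**Definition 1.** A *program* over $M$ has registers $z_1,\dots,z_k$ and finitely many locations, including an initial location $q_0$. Each location carries one of the following instructions, where $P$ is a player.

- **(I1)** *Assert $\lambda$*, where $\lambda$ is $\top$, $\bot$ or a literal over the registers. The play ends, and the agent wins iff $\lambda$ holds.
- **(I2)** $P$ moves to $q'$ or to $q''$.
- **(I3)** $P$ replaces $z_i$ by a value $w$ satisfying $\rho(z_j,w)$, and the play moves to $q'$. Here $\rho(v,w)$ is quantifier-free and $M\models\forall v\exists w.\,\rho$.
- **(I4)** *Offer* (in arithmetic only). The environment names a value $u$. The agent either sets $z_1:=z_1+u$ and moves to $q'$, or sets $z_1:=u$ and moves to $q''$.

The environment wins all infinite plays.

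By the rank argument of Lem. 1, one of the players has a winning strategy. We use three forms of (I3): a *pick* has $\rho=\top$, an *assignment* has $\rho=(w=t(v))$, and a *draw* has $\rho=(v\le w<v+1)$.

To translate a program, we give each register an owner. Assignments involve no choice and are attributed to the owner. The ownership is *admissible* if the agent performs only picks on the environment's registers, and offers occur only if the agent owns $z_1$.

**Definition 2.** Let $G$ be a program with an admissible ownership. Each player controls its own registers. In addition, the environment controls a data variable $u$ and a Boolean $\mathit{left}$. The agent controls a data variable $y$, a Boolean $\mathit{stop}$, and a Boolean $p_q$ for each location $q$. Put $[q]=p_q\wedge\bigwedge_{q'\ne q}\neg p_{q'}$.

Let $Q$ be the set of locations that are not assertions. For $q\in Q$ and a register $z_i$ of the environment, its legal next values are described by

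$$E_{q,i}(w)=\begin{cases}\rho(\bar z_j,w)&\text{if the environment executes (I3) on $z_i$ at $q$,}\\ w=\bar y&\text{if the agent picks $z_i$ at $q$,}\\ w=\bar z_i&\text{otherwise.}\end{cases}$$

The formula $B_q=\bigvee_{z_i\in X}(y=z_i\wedge\neg E_{q,i}(y))$ says that $y$ exposes an illegal value.

The duty $A_q$ of the agent depends on the instruction at $q$:

- For (I2) it is $[q']\vee[q'']$ if the agent moves, and $(\mathit{left}\wedge[q'])\vee(\neg\mathit{left}\wedge[q''])$ otherwise.
- For (I3) it is $[q']$. If the agent owns $z_i$, we add $\rho(\bar z_j,z_i)$, and if moreover the environment moves, we add $\rho(\bar z_j,u)\to z_i=u$.
- For (I4) it is $(z_1=\bar z_1+u\wedge[q'])\vee(z_1=u\wedge[q''])$.

In each case $A_q$ also requires $z_l=\bar z_l$ for every register of the agent that the instruction does not write.

Let $\bar\lambda$ be $\lambda$ with lookback applied to all registers. We set $\psi_G=[q_0]\wedge\Theta$, where

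$$\Theta=\Big(\bigvee_{q\in Q}[q]\wedge\mathsf X(\neg\mathit{stop}\wedge A_q)\Big)\ \mathsf U\ \Big(\bigvee_{q\in Q}\big([q]\wedge\mathsf X(\mathit{stop}\wedge B_q)\big)\ \vee\bigvee_{q:\ \text{assert }\lambda}\big([q]\wedge\mathsf X\bar\lambda\big)\Big).$$

The variables with lookback are the registers, together with $y$ if the agent picks a value for a register of the environment.

**Lemma 2.** *Suppose the winner of $G$ does not depend on the initial register contents. Then $\psi_G$ is realizable iff the agent wins $G$. If the agent wins within a bounded number of steps, then $\psi_G$ is boundedly realizable.*

*Proof.* Instant $t$ represents the program after $t$ steps.

Suppose the agent wins $G$. It follows its winning strategy. On entering a location where it picks a value for a register of the environment, it puts that value in $y$. If the environment violates some $E_{q,i}(z_i)$, the agent sets $\mathit{stop}$ and $y=z_i$, which satisfies $\psi_G$. Otherwise it satisfies $\neg\mathit{stop}\wedge A_q$, treating an illegal $u$ in (I3) as an arbitrary legal move. The play then reaches a true assertion, and $\psi_G$ holds one instant later.

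Suppose the environment wins $G$. It follows its winning strategy and obeys all $E_{q,i}$. Assume that a resulting trace satisfies $\psi_G$, with the right side of $\mathsf U$ true at instant $t$. Then instants $0,\dots,t$ form a play that follows this strategy. Hence $B_q$ is false at $t+1$, and the location at $t$ is not a true assertion. This is a contradiction. ∎

**Lemma 3.** *If the environment owns all registers and each asserted literal has at most $r$ variables, then $\psi_G$ has $\max(2,r-1)$-bounded lookback.*

*Proof.* In this case all $A_q$ are purely Boolean. Unfolding $\Theta$ once exposes only Boolean atoms. We ignore the marker $\mathit{last}$, which has no variables. Up to propositional equivalence and unfolding, the AND-nodes are then $\psi_G$, $\top$, $\bot$, the literals $\bar\lambda$, and the properties

$$\theta_q=(\mathit{stop}\wedge B_q)\vee(\neg\mathit{stop}\wedge A_q\wedge\Theta).$$

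Every atom of $B_q$ has at most two variables. If it has two, one of them is $y$, so the atom is not used in the first branching from $\theta_q$. If $\mathit{stop}$ is true, the successor of $\theta_q$ is $\top$ or $\bot$. If $\mathit{stop}$ is false, the successor does not depend on $B_q$. Thus the two-variable atoms occur only on edges into $\top$ or $\bot$. The successors of $\bar\lambda$ are also $\top$ and $\bot$, and no atoms are read after these two nodes.

Consequently, at most one step of a path contributes edges to its computation graph. These edges form a star centred at $y$, or lie within $r$ vertices. Contraction preserves both properties. ∎

**Certificates.** A condition on the registers is *certifiable* if some program is won by the agent from exactly those contents that satisfy it. Literals are certifiable by (I1). Certifiable conditions are closed under $\wedge$ and $\vee$ by (I2), and under $\forall$ and $\exists$ by picks.

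A program can *require* a certifiable condition $\theta$, by letting the environment either continue or divert the play into the certificate for $\theta$. The environment wins by diverting if $\theta$ is false, and loses by diverting if $\theta$ is true. If both $\theta$ and $\neg\theta$ are certifiable, we obtain the conditional "if $\theta$": the agent chooses a branch, and the corresponding condition is required. We use these constructs freely below.

## 4 Arbitrary theories

We now show that a single unbounded property supplies the natural numbers, together with a way for the environment to choose one.

**Theorem 1.** *Let $M$ be a structure with equality, and let $\psi_0$ be realizable but not boundedly realizable over $M$. Then realizability over $M$ is $\Pi^1_1$-hard.*

*This holds already for properties with $\max(2,r-1)$-bounded lookback whose atoms are Boolean variables, equalities between variables, and atoms of $\psi_0$ with renamed variables. Here $r$ is the largest number of variables in an atom of $\psi_0$, counting $v$ and $\bar v$ separately.*

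A program can store a configuration of $\psi_0$ by keeping its state in the location and its values in registers. It can compute $\mathit{next}$ by conditionals on the atoms of $\psi_0$ and by copying. Write $c\preceq d$ if $|c|<\infty$ and $|c|\le|d|$, and write $c\prec d$ if $|c|<|d|$. The next lemma is stage comparison [11] in the form of a race.

**Lemma 4.** *The relations $\preceq$ and $\prec$ are certifiable.*

*Proof.* For $c\preceq d$, repeat the following steps.

1. If $c\in\mathit{Acc}$, the agent wins. Otherwise, if $d\in\mathit{Acc}$, it loses.
2. The environment picks $\beta$, the agent picks $\gamma$ and $\beta'$, and the environment picks $\gamma'$.
3. Set $c:=\mathit{next}(c,\beta,\gamma)$ and $d:=\mathit{next}(d,\beta',\gamma')$.

Suppose $c\preceq d$ and $c\notin\mathit{Acc}$. Then $d\notin\mathit{Acc}$. Given $\beta$, the agent picks $\gamma$ leading to some rank $\xi<|c|$. As $|d|>\xi$, (1) provides $\beta'$ such that every $\gamma'$ leads from $d$ to rank at least $\xi$. So $c\preceq d$ is preserved while $|c|$ decreases, and the agent wins.

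If $|c|=\infty$, the environment preserves this and wins. Suppose finally that $|d|<|c|$, so that $c\notin\mathit{Acc}$. If $d\in\mathit{Acc}$, the agent loses. Otherwise (1) provides $\beta$ such that every $\gamma$ leads from $c$ to rank at least $|d|$. The environment plays this $\beta$ and answers $\beta'$ by decreasing $|d|$. This preserves $|d|<|c|$, so the agent never wins.

By (1), $c\prec d$ is equivalent to $d\notin\mathit{Acc}\wedge\exists\beta\,\forall\gamma.\ c\preceq\mathit{next}(d,\beta,\gamma)$, which is certifiable. ∎

*Proof of Thm. 1.* By Lem. 1, every ordinal up to and including $\omega$ is the rank of a configuration of $\psi_0$. By Lem. 4 the following conditions are certifiable:

$$\begin{aligned}\mathit{Succ}(c,d)&:=c\prec d\ \wedge\ \forall e.\,(e\preceq c\vee d\preceq e),\\ \Omega(e)&:=e\preceq e\ \wedge\ e\notin\mathit{Acc}\ \wedge\ \forall c.\,\Big(e\preceq c\ \vee\\ &\qquad\big((c\in\mathit{Acc}\vee\exists d.\,\mathit{Succ}(d,c))\wedge\exists d.\,(c\prec d\wedge d\prec e)\big)\Big).\end{aligned}$$

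Since the ranks form an initial segment, $\mathit{Succ}(c,d)$ holds iff $|d|=|c|+1<\infty$. Similarly, $\Omega(e)$ says that $|e|$ is a limit ordinal with no limit ordinal below it, that is, $|e|=\omega$.

Let $T$ be a primitive recursive tree. Consider a counter machine that repeatedly asks the environment for a natural number, and halts once the sequence received is not in $T$. It halts on all input sequences iff $T$ is well-founded.

We simulate this machine by a program. First the agent picks a configuration $e$, and $\Omega(e)$ is required. A counter with value $n$ is represented by any configuration $c$ of rank $n$. The operations are simulated as follows.

- The zero test is $c\in\mathit{Acc}$. To initialize a counter, the agent picks an element of $\mathit{Acc}$.
- To increment or decrement, the agent picks $d$. The program requires $\mathit{Succ}(c,d)$ or $\mathit{Succ}(d,c)$, respectively, and sets $c:=d$.
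- For an input, the environment picks $c$. The agent may continue, or divert the play into the certificate for $e\preceq c$.
- If the machine halts, the agent wins.

Suppose $T$ is well-founded. The agent meets all requirements. It wins by diverting if the environment ever picks a configuration whose rank is not finite, and otherwise the machine halts.

Suppose $T$ has an infinite branch. The environment supplies its entries as configurations of finite rank, and diverts whenever a requirement fails. Then the agent cannot win.

The program is computable from $T$, and it writes every register before reading it. We give all registers to the environment, which is admissible, and apply Lems. 2 and 3. ∎

**Corollary 1.** *Let $M$ be a structure with equality and a decidable first-order theory. The following are equivalent:*

1. *Every realizable property is boundedly realizable.*
2. *Realizability over $M$ is recursively enumerable.*
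3. *Realizability over $M$ is not $\Pi^1_1$-hard.*

*Proof.* Under the first condition it suffices to test $c_0\in W_m$ for $m=0,1,\dots$, which gives the second. The second clearly implies the third, and the third implies the first by Thm. 1. ∎

Both sides of this dichotomy occur for natural theories.

**Example 2.** If $M$ is $\omega$-saturated, every realizable property is boundedly realizable. Indeed, let $|c|\ge\omega$. By (1), each of the first-order conditions $\forall\gamma.\ \mathit{next}(c,\beta,\gamma)\notin W_m$ on $\beta$ is satisfiable. They become stronger as $m$ grows, so by saturation one $\beta$ satisfies them all. Hence $|c|>\omega$. Rank $\omega$ therefore does not occur, and Lem. 1 gives the claim.

The boundedness restriction can thus be lifted for linear *equations* over $\mathbb R$ and for polynomial equations over $\mathbb C$, as both structures are $\omega$-saturated.

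It cannot be lifted for linear equations over $\mathbb Q$. Let $x\in X$ and $y,z\in Y$, put $\sigma=\big(z=\bar z\wedge(y=\bar y+z\vee y=\bar y+1\vee y=\bar y-1)\big)$, and consider

$$z=x\ \wedge\ y=x\ \wedge\ \mathsf X\big(\sigma\ \mathsf U\ (\sigma\wedge y=0)\big).$$

The agent must find integers $i\ge1$ and $j$ with $ix+j=0$ for the first input $x$. This is possible for every rational $x$, but within $m$ steps only for finitely many. So Thm. 1 applies.

## 5 Linear arithmetic

The reduction of Sec. 4 uses many registers. For linear arithmetic we can say exactly what each of them contributes.

**Theorem 2.** *Fix $a,b\ge0$ with $a+b\ge1$, and consider linear arithmetic properties of type $(a,b)$.*

1. *Over $\mathbb Q$, realizability is $\Pi^1_1$-complete.*
2. *Over $\mathbb R$, realizability is $\Pi^1_1$-complete if $b=0$, $\Sigma^1_2$-complete if $(a,b)=(0,1)$, and complete for the inductive sets otherwise.*
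3. *Over $\mathbb R$, every realizable property of type $(a,b)$ has a Borel realizing strategy iff $b=0$ or $(a,b)=(0,1)$.*

**Stream machines.** A *stream machine* is a Turing machine with read access to $k\in\{1,2\}$ sequences $f_i\in\mathbb N^{\mathbb N}$, called streams, which are initially zero. It has two extra instructions: a given player *overwrites* a given stream, or a given player *names* a natural number. The agent wins iff the machine accepts. Over $\mathbb R$ the streams are arbitrary, and over $\mathbb Q$ they are ultimately periodic.

**Lemma 5.** *From a stream machine with $k$ streams one can compute a program with $k$ registers and the same winner. Its asserted literals have at most one variable. Its instructions (I3) are assignments and draws, and a player draws on $z_i$ only if that player overwrites stream $i$. Offers occur only if the environment names numbers.*

The proof, given in the appendix, uses the binary expansion of $z_1$ as a tape that holds both the work space and a stream. In each of the following reductions we apply Lem. 5 and then Lem. 2.

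**Lower bounds.**

*Hardness for $\Pi^1_1$.* Given a primitive recursive tree $T$, the machine repeatedly lets the environment overwrite stream 1 and appends $f_1(0)$ to a list. It accepts when the list leaves $T$. Over both $\mathbb Q$ and $\mathbb R$, the agent wins iff $T$ is well-founded. Either owner of the single register is admissible. This gives hardness for the types $(1,0)$ and $(0,1)$.

*Hardness for $\Sigma^1_2$.* Consider a set of the form (2) and an input $n$. The agent overwrites stream 1 once, with a sequence $f$. The environment then names $g(0),g(1),\dots$, and the machine accepts as soon as $R(n,f|_m,g|_m)$ holds. Over $\mathbb R$, the agent wins iff $n$ is in the set. Giving $z_1$ to the agent yields type $(0,1)$.

*Hardness for the inductive sets.* Membership in $\mathrm{lfp}\,\varphi$, for $\varphi$ in negation normal form, is characterized by the usual evaluation game [8, 11]. The agent resolves $\vee$ and $\exists$, and the environment resolves $\wedge$ and $\forall$. An atom $S(\vec t\,)$ restarts $\varphi$ with the new arguments. Any other literal ends the game according to its truth value, and the agent loses infinite plays.

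A stream machine can run this game provided that it can store the functions chosen by the players. Using a pairing function, view each stream as a list of functions indexed from 0. Stream 1 belongs to the agent and stream 2 to the environment. By inserting dummy choices, assume that the players choose functions alternately. We maintain that the $m$ functions chosen so far are the first $m$ entries in the stream of the player who chose last.

To choose the next function, player $P$ overwrites its own stream. If $m>0$, the opponent may object by naming an index $j<m$ and an argument. The opponent then wins if the $j$-th entries of the two streams differ at this argument, and loses otherwise. If there is no objection, entry $m$ of the new stream is the chosen function.

A player who copies the first $m$ entries correctly wins against every objection. A player who does not can be defeated by one. So the machine has the same winner as the evaluation game. We give $z_1$ to the agent and $z_2$ to either player. This yields the types $(1,1)$ and $(0,2)$, one of which is contained in every remaining type.

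*Failure of Borel strategies.* Let $N\subseteq\mathbb N^{\mathbb N}$ be a $\Sigma^1_1$ set that is not Borel. Apply the last construction to the true sentence $\forall f\,(f\in N\vee f\notin N)$. The resulting property is realizable.

Suppose a Borel strategy realizes it. For each $f$, let the environment obey the rules, never divert into a certificate, and write the list $(f,0,0,\dots)$. Its inputs are Borel functions of $f$ and of the agent's earlier outputs. Hence the set of $f$ for which the agent chooses the left disjunct is Borel. The agent cannot win before choosing a disjunct, and a winning strategy must choose the true one. So this set is $N$, a contradiction.

**Upper bounds.** By Lem. 1, $\psi$ is realizable iff $c_0$ lies in every set of configurations that is closed under the operator defining the $W_\alpha$. Over $\mathbb Q$ this is a $\Pi^1_1$ condition. Over $\mathbb R$ the operator is given by a positive formula of second-order arithmetic, uniformly in $\psi$, so realizability is inductive.

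The remaining cases rest on the following lemma, in which the agent has only countably many options. Its proof is in the appendix.

**Lemma 6.** *Let $Z$ and $B$ be recursively presented Polish spaces, and let $F\subseteq Z$ and $h\colon Z\times B\times\mathbb N\to Z$ be $\Delta^1_1$. In position $c$, the environment chooses $\beta\in B$, the agent chooses $n\in\mathbb N$, and the play moves to $h(c,\beta,n)$. Then the set of positions from which the agent can force a visit to $F$ is $\Pi^1_1$. From each of them it can do so by a Borel strategy.*

In both applications, a position contains the code of $\psi$ and a configuration, and options that are not available lead to a losing sink. By effective quantifier elimination, the graph of $h$ is described by a computable family of quantifier-free linear formulas, so $h$ is $\Delta^1_1$.

*Type $(a,0)$.* The values in the next configuration are determined by $\beta$. The agent only selects the next DFA state among those that some $\gamma$ produces. By Lem. 6, realizability is in $\Pi^1_1$.

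*Type $(0,1)$.* Configurations are pairs $(s,v)$ with $v\in\mathbb R$. By quantifier elimination, the set

$$J(c,\beta,s)=\{v\mid\exists\gamma.\ \mathit{next}(c,\beta,\gamma)=(s,v)\}$$

is a finite union of points and intervals. For a sequence $E\in\mathbb R^{\mathbb N}$, define the *$E$-game* by restricting the agent. It may move to $(s,v)$ with $v\in J(c,\beta,s)$ only if $v$ is a boundary point of this set or an entry of $E$. An option is specified by $s$ and the index of a boundary point or of an entry. Including $E$ in the position, Lem. 6 shows that "the agent wins the $E$-game" is a $\Pi^1_1$ condition on $(\psi,E)$.

We claim that $\psi$ is realizable iff the agent wins some $E$-game, which puts realizability in $\Sigma^1_2$. A win in an $E$-game is clearly a win in the original game.

Conversely, let $\psi$ be realizable. For each state $s$ and each nonempty open interval $I$ with rational endpoints, choose $v_{s,I}\in I$ such that $(s,v_{s,I})$ has least possible rank. Let $E$ enumerate these countably many points.

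Let $0<|c|<\infty$ and let $\beta$ be given. There are $s$ and $v\in J(c,\beta,s)$ with $|(s,v)|<|c|$. If $v$ is a boundary point, this move is allowed in the $E$-game. Otherwise $v\in I\subseteq J(c,\beta,s)$ for some rational interval $I$. Then the move to $(s,v_{s,I})$ is allowed, and its rank is at most $|(s,v)|$. So the agent can always decrease the rank in the $E$-game, which proves the claim.

For both types, Lem. 6 also gives a winning choice of the next configuration $c'$ as a Borel function of the inputs so far. Linear arithmetic has definable Skolem functions, and these are Borel. Applying one to $\exists\gamma.\ \mathit{next}(c,\beta,\gamma)=c'$ gives a Borel strategy for $\psi$. This completes the proof of Thm. 2. ∎

**Bounded lookback.** According to [15, Thm. 6], realizability is decidable for $K$-bounded lookback whenever the $(\forall^*\exists^*)^K$ fragment of the theory is decidable. Linear arithmetic satisfies this hypothesis for every $K$.

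**Corollary 2.** *Over $\mathbb Q$ and over $\mathbb R$, realizability is $\Pi^1_1$-complete for linear arithmetic properties of type $(1,0)$ with 2-bounded lookback. Bounded realizability is undecidable for the same class.*

*Proof.* Lem. 3 applies to the $\Pi^1_1$ reduction for type $(1,0)$, and Thm. 2 gives the upper bound.

For the second claim, apply Lem. 5 to an ordinary Turing machine. The program has no draws or offers, so it is finitely branching. By König's lemma, if the agent wins, it wins within a bounded number of steps. By Lem. 2, the property is boundedly realizable iff the machine accepts. ∎

By Thm. 1 and Ex. 1, realizability with 2-bounded lookback is $\Pi^1_1$-hard over linear integer arithmetic as well.

The proof of [15, Thm. 6] bounds the dependencies along each path separately, whereas a winning condition combines the atoms of all branches. In $\psi_G$, each path compares data in at most one step. The threat of this comparison nevertheless forces the environment to respect every update.

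## 6 Conclusion

For a structure with equality and a decidable theory, either the finite iteration of [15] recognizes every realizable property, or no sound procedure does. In linear arithmetic the second alternative holds already with one lookback variable and 2-bounded lookback. Over the reals, the exact complexity and the existence of Borel strategies depend on the number and the owners of the lookback variables.

These bounds leave room for incomplete methods and for syntactic fragments. Cor. 2 shows that a fragment defined by bounding dependencies must take several branches of the game into account. We leave open the complexity of type $(0,1)$ over the reals for LTL on infinite traces, where our rank argument does not apply directly.

## A Proofs

**Proof of Lemma 5.** Code a stream $f$ by the binary fraction $0.1^{f(0)}01^{f(1)}0\cdots$. This is a bijection from $\mathbb N^{\mathbb N}$ onto $[0,1)$, under which the ultimately periodic streams correspond to the rationals. The program starts by setting all registers to 0.

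*The tape.* For $z_1\ge0$, view the digits $d_i=\lfloor2^{-i}z_1\rfloor\bmod2$, for $i\in\mathbb Z$, as a two-way infinite tape. High positions are on the left, and the head is on cell 0. The assignments $z_1:=2z_1$ and $z_1:=z_1/2$ move the head. Adding 1 changes a scanned 0 to 1, and subtracting 1 changes a scanned 1 to 0.

Both $d_0=0$ and $d_0=1$ are certifiable: subtract 2 while $z_1\ge2$, and then compare $z_1$ with 1. So the program can branch on the scanned digit without changing $z_1$. It can therefore run any Turing machine with a binary tape.

*Layout.* The tape consists of infinitely many zeros, then a finite *work zone*, and then the unread digits of stream 1. The zone is written in blocks of a fixed length $\ell$ and has end markers. It contains the work tape of the stream machine and all stream digits read so far. It grows to the left when necessary.

*Reading.* To read a new digit of stream 1, the program inspects the first cell to the right of the zone. It shifts the zone one cell to the right, writes 0 in the vacated cell, and records the digit. The unread digits of stream 2 are held in $z_2\in[0,1)$. A digit is read by doubling $z_2$ and subtracting 1 if the result is at least 1.

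*Overwriting.* The program first erases its record of the stream. For stream 2, it sets $z_2:=0$ and lets the player draw.

For stream 1, it moves the head to the first cell to the right of the zone and writes 0. Now $z_1=2n+\delta$ with $n\in\mathbb N$ and $0\le\delta<1$. The player draws a value in $[z_1,z_1+1)\subseteq[2n,2n+2)$. This leaves the zone intact, and the player can obtain any fractional part in the domain. The program then reads and discards the digit in cell 0.

*Numbers named by the agent.* The agent increments a counter in a loop, which it must eventually leave in order to win.

*Numbers named by the environment.* The program moves the head to the first cell to the left of the zone, so that $0\le z_1<1$, and executes an offer. The branch $z_1:=u$ leads to a certificate for $z_1\notin\mathbb N$. This certificate accepts if $z_1<0$. Otherwise it subtracts 1 while $z_1\ge1$, and then asserts $z_1\ne0$.

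The environment must therefore offer some $u\in\mathbb N$, and the agent must then add it to $z_1$. This writes the digits of $u$ to the left of the zone, and changes neither the zone nor the stream.

While $z_1\ge1$, the program extends the zone to the left by one tally block, overwriting $\ell$ cells, and places the head just left of the new zone. The loop ends when all nonzero digits of $u$ have been overwritten. The number of tally blocks is the number named. It is 0 for $u=0$ and $n$ for $u=2^{\ell n-1}$, so every number can be named. ∎

**Proof of Lemma 6.** We use the following facts [12, Chs. 2–4].

- The class $\Pi^1_1$ is closed under $\wedge$, $\vee$, number quantifiers, universal quantifiers over recursively presented Polish spaces, and substitution of $\Delta^1_1$ functions. It has universal sets indexed by $\mathbb N$.
- Every $\Pi^1_1$ relation $R(x,n)$ with $n\in\mathbb N$ contains the $\Pi^1_1$ graph of a partial function with the same domain (Kreisel).
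- A set that is both analytic and coanalytic is Borel (Suslin).

Let $B^+$ be the space of nonempty finite sequences over $B$. Uniformizing a universal set gives a partial function $U\colon\mathbb N\times Z\times B^+\rightharpoonup\mathbb N$ with $\Pi^1_1$ graph. Every partial function $Z\times B^+\rightharpoonup\mathbb N$ with $\Pi^1_1$ graph equals $U(e,\cdot,\cdot)$ for some $e$.

Say that *$e$ wins from $c$* if $U(e,c,\cdot)$ is total and forces a visit to $F$ from $c$. The second condition says that for every input sequence there are $t$ and $n_0,\dots,n_{t-1}$ that agree with $U(e,c,\cdot)$ and lead from $c$ into $F$. Both conditions are $\Pi^1_1$. Hence the set $H=\{c\mid\text{some }e\text{ wins from }c\}$ is $\Pi^1_1$. An index of a constant function shows that $F\subseteq H$.

By Kreisel's theorem there is a partial function $(c,\beta)\mapsto(n(c,\beta),e(c,\beta))$ with $\Pi^1_1$ graph such that $e(c,\beta)$ wins from $h(c,\beta,n(c,\beta))$. It is defined whenever such a pair exists. Put

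$$V(c,\beta_0\cdots\beta_i)=\begin{cases}n(c,\beta_0)&\text{if }i=0,\\ U\big(e(c,\beta_0),\,h(c,\beta_0,n(c,\beta_0)),\,\beta_1\cdots\beta_i\big)&\text{if }i>0.\end{cases}$$

The graph of $V$ is $\Pi^1_1$, so $V$ has an index $e^*$. If $\forall\beta\,\exists n.\ h(c,\beta,n)\in H$, then $e^*$ wins from $c$, and so $c\in H$.

Consequently, from a position outside $H$ the environment can stay outside $H$ forever, and thus avoid $F$. Hence $H$ is exactly the agent's winning set.

Finally, let $e$ win from $c$. The sets $\{\sigma\in B^+\mid U(e,c,\sigma)=n\}$, for $n\in\mathbb N$, are coanalytic and partition $B^+$. The complement of each is a countable union of coanalytic sets, and is therefore coanalytic. By Suslin's theorem all of them are Borel, so $U(e,c,\cdot)$ is a Borel strategy. ∎
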